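\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^\star}
\newcommand{\pd}[1]{\frac{\partial #1}{\partial\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Truncated Alt-Diff Recovers the Curvature of\\ Discretized Nondegenerate Optimization Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curved constraints are often given to an optimization layer as a long list of linear inequalities. Exact differentiation of the resulting layer misses the curvature of the feasible set, however long the list is. We prove that Alternating Differentiation (Alt-Diff), which differentiates the iterations of ADMM, recovers this curvature when it is stopped early. We assume a smooth strongly convex objective and a $d$-parameter family of linear constraints that the solution touches at finitely many nondegenerate points. Alt-Diff is run from zero on $m$ of the constraints, with penalty proportional to $1/m$. On a regular grid, its first $k\le c\,m^{1+2/d}$ Jacobians have mean distance $O(k^{-1/(d+2)}+k^{1/(d+2)}m^{-1/d})$ from the Jacobian of the \emph{curved} layer. The error thus vanishes when $1\ll k\ll m^{1+2/d}$. This range is sharp: on well-separated grids through the contact points, a constant multiple of $m^{1+2/d}$ iterations erases the curvature from the Jacobian with respect to the linear cost. For independently sampled constraints, $m/\log m$ iterations give mean error $O((\log m/m)^{1/(d+2)})$ with high probability. The last Jacobian alone is consistent in a shorter range of $k$.
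\end{abstract}

\section{Introduction}
An optimization layer maps parameters to the solution of an optimization problem, and training through it requires the Jacobian of this map. The standard method solves the problem and differentiates its Karush--Kuhn--Tucker (KKT) conditions \cite{optnet,cvxpy}. For layers with many linear constraints, Sun et al.\ \cite{altdiff} proposed Alt-Diff, which carries the Jacobian along the iterations of the alternating direction method of multipliers (ADMM). They argued that the iteration can be truncated at a small cost in accuracy, and they left non-polyhedral convex layers for future work.

Long lists of linear constraints often stand in for something curved. A cone is replaced by a pyramid, a robust constraint by sampled scenarios, or a path constraint by its values on a time grid. Such a replacement approximates the solution well \cite{still}, but not its Jacobian. For example, at a point of norm $2$, the projection onto the unit disc has tangential derivative $1/2$. The Jacobian of the projection onto a convex polygon has only the eigenvalues $0$ and $1$. Exact differentiation therefore has error at least $1/2$ for every polygon.

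In this paper we show that truncation removes this error. If Alt-Diff is stopped before it can tell neighboring constraints apart, its Jacobians approach that of the curved layer. The algorithm is unchanged, and it sees only a list of half-spaces. It is not told how they are indexed, which of them are neighbors, or what the curvature is. Our setting is a smooth strongly convex objective with finitely many nondegenerate contacts between the solution and the constraint family (Assumptions A and B). In this setting we make three contributions:
\begin{itemize}
\item We bound the distance between the truncated Jacobians and the Jacobian of the curved layer, with constants independent of the number $m$ of constraints (Theorem \ref{main}). The penalty is scaled by $1/m$ and the discretization must be fine near the contacts. Both the objective and the constraints may depend on the parameters.
\item We derive stopping times and rates for regular grids and for random samples (Corollary \ref{rates}). In contrast, when curvature is present, KKT differentiation with respect to the linear cost is inconsistent for every convergent sequence of polyhedral approximations (Proposition \ref{gap}).
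\item We show that the limit of order $m^{1+2/d}$ iterations cannot be improved. Beyond it, on well-separated grids through the contacts, Alt-Diff loses the curvature term entirely (Theorem \ref{sharp}).
\end{itemize}

\section{Related work}
\textbf{Differentiation for optimization layers}\quad
OptNet \cite{optnet} differentiates quadratic programs. CvxpyLayer \cite{cvxpy} and dOPT \cite{dopt} handle curved constraints that are supplied in conic form. Other methods add explicit smoothing through a penalty \cite{penalty} or a barrier \cite{smoothadmm}. We study a solver that receives only linear inequalities and uses no smoothing.

\medskip\noindent\textbf{Unrolling and truncation}\quad
Derivatives of a contractive iteration converge to the derivative of its fixed point \cite{gilbert}. Bolte, Pauwels and Vaiter \cite{bpv} extended this, for almost every parameter, to nonsmooth contractions, including instances of ADMM. Transient errors and truncated backward passes are studied in \cite{curse,curse2,mfg}. In these works the target is the derivative of the problem that the solver is given. Our target is a different matrix. The fixed-point theory also does not apply uniformly in $m$: the limiting multiplier is a sum of point masses, so the limiting iteration has no fixed point in $L^2$. Early stopping is a classical regularizer for \emph{solutions} of inverse problems \cite{ehn}, and Molinari et al.\ \cite{molinari} analyze it for a primal-dual method. Here it regularizes the derivative.

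\medskip\noindent\textbf{Semi-infinite programs and discretization}\quad
The curvature term of a semi-infinite program and the sensitivity formula of Lemma \ref{sens} are classical \cite{kawasaki,hk,bs}, as are discretization rates for solutions \cite{still}. The closest precedent we know for our result is due to Stewart and Anitescu \cite{sa}. For discontinuous differential equations, they show that gradients of a direct discretization are wrong, and that explicit smoothing on a scale coarser than the time step repairs them. That averaging over kinks creates curvature is also used in \cite{dro}. Relating the size of a constraint violation to the mass of the multiplier is an idea from penalty methods for state constraints \cite{hsw}. We know of no earlier result showing that a truncated, unsmoothed solver produces the curvature term.

\section{Preliminary: Optimization layers with curved constraints}
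Let $T$ be a compact metric space. We consider the layer $\theta\mapsto\xs(\theta)$ defined by
\begin{equation}\label{sip}
\min_{x\in\R^n} f(x;\theta)\qquad\text{s.t.}\qquad g(x,t;\theta):=a(t;\theta)^Tx-h(t;\theta)\le0\quad\text{for all }t\in T.
\end{equation}
Equality constraints are assumed to have been eliminated. We fix a parameter $\theta_0$, evaluate everything there, and omit it from the notation. A subscript $\theta$ denotes a partial derivative.

\medskip\noindent\textbf{Assumption A} \textit{(Smooth data)} The function $f$ is $C^3$ in $(x,\theta)$, and $\sigma I\preceq\nabla_x^2f\preceq LI$ for some $\sigma,L>0$. The functions $a,h,a_\theta,h_\theta$ are continuous in $(t,\theta)$.

\medskip\noindent\textbf{Assumption B} \textit{(Nondegenerate contacts)} Problem \eqref{sip} is feasible, and $g(\xs,\cdot)$ vanishes at exactly $p\ge1$ points $t_1,\dots,t_p$. Each $t_l$ has a neighborhood in $T$ identified with an open subset of $\R^d$, with the same $d\ge1$. There $a$ and $h$ are $C^\infty$ in $(t,\theta)$, and $H_l:=-\nabla_t^2g(\xs,t_l)\succ0$. The vectors $a_l:=a(t_l)$ are linearly independent, and $\nabla f(\xs)+\sum_l\lambda_la_l=0$ with all $\lambda_l>0$.

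\medskip
Assumption B is the usual reduction hypothesis of semi-infinite programming \cite{hk} for interior contacts, together with linear independence and strict complementarity. Let $A$ be the matrix with rows $a_l^T$, let $a_l'\in\R^{n\times d}$ be the $t$-derivative of $a$ at $t_l$, and set
\[
P=\nabla^2f(\xs),\qquad W=\sum_{l=1}^p\lambda_l\,a_l'H_l^{-1}a_l'^T .
\]
The matrix $W$ is the \emph{curvature term}.

\begin{lemma}[Jacobian of the curved layer; classical]\label{sens}
Under Assumptions A and B, $\xs$ is $C^1$ near $\theta_0$. Its Jacobian $v^\star=\pd{\xs}$ and the Jacobian $y^\star$ of $\lambda$ form the unique solution of
\begin{equation}\label{kkt}
\begin{aligned}
(P+W)v^\star+A^Ty^\star&=-\nabla f_\theta(\xs)-\sum_l\lambda_l\big(a_\theta(t_l)+a_l'H_l^{-1}\nabla_tg_\theta(\xs,t_l)\big),\\
a_l^Tv^\star&=-g_\theta(\xs,t_l),\qquad l=1,\dots,p.
\end{aligned}
\end{equation}
\end{lemma}
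\begin{proof}
Near $(\xs,\theta_0)$ the constraints are equivalent to $g(x,t_l(x,\theta);\theta)\le0$ for $l\le p$, where $t_l(x,\theta)$ is the maximizer of $g$ near $t_l$. Differentiating $\nabla_tg=0$ gives $dt_l=H_l^{-1}(a_l'^Tdx+\nabla_tg_\theta\,d\theta)$. Now apply the implicit function theorem to the KKT equations of these $p$ constraints. Their matrix is invertible because $P+W\succ0$ and $A$ has full row rank.
\end{proof}

We say that \emph{$\theta$ is the linear cost} if $f(x;\theta)=f_0(x)-\theta^Tx$ and the constraints do not depend on $\theta$. Let the columns of $Z$ be a basis of $\ker A$ with $Z^TPZ=I$. In this case \eqref{kkt} gives
\begin{equation}\label{tilt}
\pd{\xs}=Z(I+Z^TWZ)^{-1}Z^T .
\end{equation}
The following elementary observation shows that no polyhedron reproduces this matrix when $Z^TWZ\ne0$. It is proved in Appendix \ref{F}.

\begin{proposition}[Error of exact differentiation]\label{gap}
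Let Assumptions A and B hold, let $\theta$ be the linear cost, and let $\kappa>0$ be an eigenvalue of $Z^TWZ$. Replace the feasible set by any nonempty polyhedron, and let $\hat x$ be the new solution. Let $\hat J$ be its Jacobian, if this exists, or the KKT Jacobian obtained by treating any subset of its active constraints as equalities. Then, with $C$ independent of the polyhedron,
\[
\Big\|P^{1/2}\Big(\hat J-\pd{\xs}\Big)P^{1/2}\Big\|\ge\frac{\min(1,\kappa)}{1+\kappa}-C|\hat x-\xs| .
\]
\end{proposition}

\section{Alternating differentiation for curved layers}
Section \ref{alg} recalls Alt-Diff in a form suited to a growing number of constraints. Section \ref{trunc} states the main results.

\subsection{Alternating differentiation on the discretized layer}\label{alg}
Choose nodes $t^1,\dots,t^m\in T$ and keep only the corresponding constraints. Let $\mu$ be the measure that puts mass $1/m$ on each node, and write $g(x)$ for the function $g(x,\cdot)$. Fix $\rho>0$. Starting from $s_0=\nu_0=0$, the forward pass is
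\begin{equation}\label{admm}
\left\{
\begin{aligned}
x_{k+1}&=\arg\min_x\ f(x)+\int\Big(\nu_k\,(g(x)+s_k)+\frac\rho2(g(x)+s_k)^2\Big)d\mu,\\
s_{k+1}&=\mathbf{ReLU}\big(-\nu_k/\rho-g(x_{k+1})\big),\\
\nu_{k+1}&=\nu_k+\rho\,\big(g(x_{k+1})+s_{k+1}\big).
\end{aligned}\right.
\end{equation}
This is the iteration of \cite{altdiff} with penalty $\rho/m$ and multipliers $\nu_k(t^i)/m$. Alt-Diff applies the chain rule to each line, starting from zero derivatives. We write $\pd{x_k}$ for its output. When an argument of the ReLU is exactly zero, either $0$ or $1$ may be used as the derivative.

\subsection{Recovery of curvature by truncation}\label{trunc}
By the Morse lemma, we can choose disjoint coordinate balls $U_l$ around the contacts in which $t_l=0$ and $g(\xs,t)=-|t|^2/2$. We use these coordinates from now on. Thus $H_l=I$, and $W$ is unchanged. Write $B_l(w)=\{t\in U_l:|t|<w\}$. Fix $w_0>0$ so small that $B_l(w_0)$ has closure in $U_l$ and $g(x)$ is concave on it whenever $|x-\xs|\le w_0$.

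\medskip\noindent\textbf{Assumption C} \textit{(Resolution $r>0$)} There are constants $C_0,\gamma>0$ and positive Lipschitz densities $\omega_l$ on $U_l$ such that
\begin{equation}\label{fine}
\Big|\int_E\pi(t/w)\,d\mu-\int_E\pi(t/w)\,\omega_l(t)\,dt\Big|\le C_0\,w^d\,(r/w)^\gamma
\end{equation}
for all $r\le w\le w_0$, all monomials $\pi$ of degree at most $4$, and all sets $E=B_l(w)\cap\{g(x)>u\}$ with $|x-\xs|\le w_0$ and $u\in\R$.

\begin{theorem}[Error of truncated Alt-Diff for the curved layer]\label{main}
Let Assumptions A, B and C hold, and put $w_k=k^{-1/(d+2)}$. There are $c,C>0$ such that, for all $1\le k\le c\,r^{-(d+2)}$, we have $|x_k-\xs|\le Cw_k$ and
\begin{align}
\frac1k\sum_{j=1}^k\Big\|\pd{x_j}-\pd{\xs}\Big\|&\le C\Big(w_k+(r/w_k)^\gamma\Big),\label{mean}\\
\Big\|\pd{x_k}-\pd{\xs}\Big\|&\le C\Big(w_k+\frac{(r/w_k)^\gamma}{w_k}\Big).\label{last}
\end{align}
The constants depend on problem \eqref{sip}, $\theta_0$, $\rho$, $w_0$, $C_0$, $\gamma$ and the densities $\omega_l$. They do not depend on $m$, $r$ or the nodes.
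\end{theorem}

The bound \eqref{mean} applies to the average of the first $k$ Jacobians. It also bounds the expected error when the stopping index is drawn uniformly from $\{1,\dots,k\}$.

The proof is in Appendices \ref{A}--\ref{D}. In outline, with $\rho=1$, the dual iterate near $t_l$ becomes a paraboloid with Hessian $-kI$ and mass $\lambda_l$. Its support $E$ has radius of order $w_k$. Integration by parts for such a paraboloid gives
\[
k\int_E(t-\bar t)(t-\bar t)^T\,d\mu\approx\lambda_lI ,
\]
where $\bar t$ is the centroid of $E$. After a bounded number of iterations, no constraint enters the active set within our range of $k$. Each active constraint has therefore accumulated derivatives for about $k$ iterations. The backward pass sees $k$ times the scatter matrix of the active normals, and by the identity above this is approximately $W$.

To obtain explicit rates, let $T$ be a compact $d$-dimensional Riemannian manifold, possibly with boundary, whose charts are those of Assumption B. Let $\mu_\infty$ be a probability measure on $T$ with a smooth positive density. We call the nodes a \emph{regular grid} if $T$ splits into $m$ cells of $\mu_\infty$-mass $1/m$ and diameter $O(m^{-1/d})$, with one node in each. We call them a \emph{sample} if they are drawn independently from $\mu_\infty$.

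\begin{corollary}[Stopping times and rates]\label{rates}
Let Assumptions A and B hold, and put $\tilde m=m/\log m$. A regular grid satisfies Assumption C with $r=m^{-1/d}$ and $\gamma=1$. With probability at least $1-1/m$, a sample satisfies it with $r=\tilde m^{-1/d}$ and $\gamma=d/2$. Hence, as $m\to\infty$, the errors \eqref{mean} and \eqref{last} behave as follows (for samples, on that event).
\begin{center}\upshape
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
\hline
Nodes, error & Error vanishes if & Choice of $k$ & Error at this $k$\\\hline
Grid, mean & $1\ll k\ll m^{1+2/d}$ & $m^{(d+2)/(2d)}$ & $O(m^{-1/(2d)})$\\
Grid, last & $1\ll k\ll m^{1/2+1/d}$ & $m^{(d+2)/(3d)}$ & $O(m^{-1/(3d)})$\\
Sample, mean & $1\ll k\ll\tilde m^{1+2/d}$ & $\tilde m$ & $O(\tilde m^{-1/(d+2)})$\\
Sample, last & $1\ll k\ll\tilde m$ & $\tilde m^{(d+2)/(d+4)}$ & $O(\tilde m^{-1/(d+4)})$\\\hline
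\end{tabular}
\end{center}
\end{corollary}

Appendix \ref{E} contains the proof. The next theorem, proved in Appendix \ref{F}, shows that the restriction on $k$ in Theorem \ref{main} is necessary up to a constant factor.

\begin{theorem}[Loss of curvature without truncation]\label{sharp}
Let Assumptions A and B hold, and let $\theta$ be the linear cost. Suppose that each $t_l$ is a node, and that all other nodes in $U_l$ satisfy $|t|\ge c_1m^{-1/d}$ for a fixed $c_1>0$. There is a constant $C$ such that
\[
\Big\|\pd{x_k}-ZZ^T\Big\|\le Cm^{-1/d}\qquad\text{for all }m\ge C\text{ and }k\ge Cm^{1+2/d}.
\]
\end{theorem}

The matrix $ZZ^T$ is \eqref{tilt} with $W$ deleted. If $Z^TWZ\ne0$, both the last error and the mean error therefore stay bounded away from zero when $k\gg m^{1+2/d}$.

\section{Examples of optimization layers}
\subsection{Projection onto a disc}
Take $f=|x|^2/2-\theta^Tx$, $a(t)=(\cos t,\sin t)^T$, $h=1$, nodes $t^i=2\pi i/m$, and $\theta_0=(2,0)^T$. Here $d=1$, and both the disc and the polygon have the solution $\xs=(1,0)^T$. The Jacobian is $\operatorname{diag}(0,\frac12)$ for the disc and $\operatorname{diag}(0,1)$ for the polygon. The averaged Jacobian of Alt-Diff converges to the first matrix when $1\ll k\ll m^3$, and to the second when $k\gg m^3$.

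At $k=m$, the iterate is within $O(m^{-1/3})$ of the polygon's solution. Its Jacobian is at distance $\frac12+O(m^{-1/3})$ from the polygon's Jacobian. So a bound on the Jacobian error by a multiple of the solution error, as stated in \cite[Theorem 4.1]{altdiff}, cannot hold with a constant independent of $m$.

\subsection{Conic and path constraints}
A second-order cone constraint $|Mx+b|\le u^Tx+u_0$ is the family $t^T(Mx+b)\le u^Tx+u_0$ over the unit sphere. If it is active and $M\xs+b\ne0$, it has one contact, with $H=|M\xs+b|\,I$ in orthonormal coordinates. For several cones, pad the matrices with zero rows to a common size and let $T$ be a disjoint union of spheres. Assumption B then holds if at least one cone is active, none is active at its apex, and linear independence and strict complementarity hold. Under these conditions our results cover convex quadratic constraints and friction cones. They also cover a path constraint on a time interval that is touched at finitely many nondegenerate interior times.

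\section{Conclusion}
For strongly convex layers with finitely many nondegenerate contacts, truncated Alt-Diff on a fine discretization converges to the Jacobian of the underlying curved layer. When curvature is present, exact differentiation of the same discretization does not. On regular grids, the change between the two behaviors can occur at order $m^{1+2/d}$ iterations, and in mean it cannot occur earlier.

The results have limits. They are local in $\theta$, and the rates deteriorate as $d$ grows. We do not claim that the error rates or the last-iterate range are optimal. Contacts along a continuum or on the boundary of $T$ are not covered. Finally, if the $t$-derivatives of the constraints are available, one can solve \eqref{kkt} directly.

\newpage
\appendix
\begin{center}\Large Appendix\end{center}

Dividing $f$ and the multipliers by $\rho$, we assume $\rho=1$. We treat one coordinate of $\theta$ at a time and denote derivatives by dots. The constants $c,C$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, do not depend on $k$, $r$ or $\mu$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\Delta u_k=u_k-u_{k-1}$. We take the $U_l$ small enough that the derivatives of $a$ and $h$ used below are bounded on them.

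Let $Gx=a(\cdot)^Tx$, $G^*\nu=\int a\nu\,d\mu$, $\Sigma=G^*G$ and $z_k=\nu_k-s_k$. Then $z_0=0$, and \eqref{admm} becomes
\begin{equation}\label{fw}
\nu_k=(z_k)_+,\qquad z_{k+1}=\nu_k+g(x_{k+1}),\qquad \nabla f(x_{k+1})+G^*(\nu_k+\Delta z_{k+1})=0 .
\end{equation}
Let the mask $\chi_k\in\{0,1\}$ equal $1$ where $z_k>0$ and $0$ where $z_k<0$. Alt-Diff is the recursion
\begin{equation}\label{bw}
\begin{gathered}
\dot\nu_k=\chi_k\dot z_k,\qquad \dot z_{k+1}=\dot\nu_k+G\dot x_{k+1}+g_\theta(x_{k+1}),\\
\nabla^2f(x_{k+1})\dot x_{k+1}+\nabla f_\theta(x_{k+1})+G^*(\dot\nu_k+\Delta\dot z_{k+1})+\int a_\theta(\nu_k+\Delta z_{k+1})\,d\mu=0 .
\end{gathered}
\end{equation}
These formulas define $z_k$ and $\dot z_k$ on all of $T$. By strong convexity and induction, for each fixed $k$ the following are bounded uniformly in $\mu$: $|x_k|$, $|\dot x_k|$, $\sup|z_k|$, $\sup|\dot z_k|$, and the Lipschitz constant of $z_k$ on each $U_l$.

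\section{Energy estimates}\label{A}
The first lemma is the firm nonexpansiveness of ADMM with errors, as in \cite{eb}.

\begin{lemma}\label{energy}
Suppose that, for $k\ge k_0$, we have $\ip{\eta_k}{\zeta_k-\eta_k}\ge0$, $\ip{F_k}{e_{k+1}}\ge\sigma|e_{k+1}|^2$, and
\[
\zeta_{k+1}=\eta_k+Ge_{k+1}+\beta_{k+1},\qquad F_k+G^*(\eta_k+\Delta\zeta_{k+1})=\alpha_{k+1}.
\]
Then, with sums over $k_0<j\le k$,
\[
\|\zeta_k\|+\Big(\sum|e_j|^2\Big)^{1/2}\lesssim\|\zeta_{k_0}\|+\Big(\sum|\alpha_j|^2\Big)^{1/2}+\sum\|\beta_j\| .
\]
If $\alpha=\beta=0$, then $\|\zeta_{k+1}\|^2+\|\Delta\zeta_{k+1}\|^2+\sigma|e_{k+1}|^2\le\|\zeta_k\|^2$.
\end{lemma}
\begin{proof}
Put $\zeta'=\zeta_{k+1}-\beta_{k+1}$, so that $Ge_{k+1}=\zeta'-\eta_k$. Pair the second equation with $e_{k+1}$, and use
\[
\ip{\eta_k+\zeta'-\zeta_k}{\zeta'-\eta_k}=\ip{\zeta'-\zeta_k}{\zeta'}+\ip{\eta_k}{\zeta_k-\eta_k}\ge\ip{\zeta'-\zeta_k}{\zeta'} .
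\]
With Young's inequality this gives
\[
\|\zeta'\|^2+\|\zeta'-\zeta_k\|^2+\sigma|e_{k+1}|^2\le\|\zeta_k\|^2+|\alpha_{k+1}-G^*\beta_{k+1}|^2/\sigma ,
\]
which proves the last claim. It also shows that $Q_k=(\|\zeta_k\|^2+\sigma\sum|e_j|^2)^{1/2}$ satisfies $Q_{k+1}\le(Q_k^2+|\alpha_{k+1}|^2/\sigma)^{1/2}+C\|\beta_{k+1}\|$. The first claim follows by induction.
\end{proof}

The condition $\ip{\eta}{\zeta-\eta}\ge0$ holds when $\zeta=z-z'$ and $\eta=z_+-z'_+$. It also holds when $\eta=\chi\zeta$ for a mask $\chi$. Let $S_k=\|\Delta z_k\|$, so that $\|\Delta\nu_k\|\le S_k$. Applying the lemma to differences of consecutive iterates shows that $S_k$ is nonincreasing and that
\begin{equation}\label{diss}
\sum_{j\ge k}\big(|\Delta x_{j+1}|^2+\|\Delta z_{j+1}-\Delta z_j\|^2\big)\lesssim S_k^2\qquad(k\ge1).
\end{equation}
Compare $x_k$ with the best iterate in $[k/2,k]$. By Cauchy--Schwarz and \eqref{diss},
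\begin{equation}\label{ptw}
|x_k-\xs|\lesssim\Big(\frac1k\sum_{j\le k}|x_j-\xs|^2\Big)^{1/2}+\sqrt k\,S_{\lceil k/2\rceil}.
\end{equation}

The next lemma bounds the speed by the dual displacement. We will need the constant $1$ in its first term.

\begin{lemma}\label{straight}
For $N>k\ge1$,
\[
S_{N+1}\le\Big(\frac{S_k\,\|\nu_N-\nu_k\|}{N-k}\Big)^{1/2}+\frac{CS_k}{\sqrt{N-k}} .
\]
\end{lemma}
\begin{proof}
We have $\Delta\nu_j=g(x_j)+s_j$, with $s_j,\nu_j\ge0$ and $s_j\nu_j=0$. Hence $\|\Delta\nu_j\|^2\le\ip{g(x_j)}{\Delta\nu_j}$ and $\ip{g(x_k)}{\nu_N-\nu_k}\le\ip{\Delta\nu_k}{\nu_N-\nu_k}$. With sums over $k<j\le N$, it follows that
\begin{equation}\label{st1}
\sum\|\Delta\nu_j\|^2\le S_k\|\nu_N-\nu_k\|+\sum\ip{x_j-x_k}{G^*\Delta\nu_j}.
\end{equation}
Put $\xi_j=G^*\nu_j+\nabla f(x_j)$. By \eqref{fw},
\begin{align*}
\xi_j&=\nabla f(x_j)-\nabla f(x_{j+1})-G^*\Delta\nu_j-\Sigma\Delta x_{j+1},\\
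G^*\Delta\nu_j&=\nabla f(x_j)-\nabla f(x_{j+1})-G^*(\Delta z_{j+1}-\Delta z_j).
\end{align*}
So \eqref{diss} gives $\sum_{j\ge k}|\xi_j|^2\lesssim S_k^2$. By summation by parts, the last sum in \eqref{st1} equals
\[
\ip{x_N-x_k}{\xi_N}-\sum\ip{\Delta x_j}{\xi_{j-1}}-\sum\ip{x_j-x_k}{\nabla f(x_j)-\nabla f(x_{j-1})}.
\]
By convexity, the $j$th term of the final sum is at least the increment in $j$ of $f(x_k)-f(x_j)-\ip{\nabla f(x_j)}{x_k-x_j}$. That sum is therefore at least $\frac\sigma2|x_N-x_k|^2$, and the whole expression is at most $CS_k^2$.

Finally, $S_{N+1}\le S_{j+1}\le\|\Delta\nu_j\|+C|\Delta x_{j+1}|$ for $k<j\le N$. Take the $\ell^2$ norm over $j$ and use \eqref{diss} and \eqref{st1}.
\end{proof}

\section{The forward pass}\label{B}
In Appendices \ref{B}--\ref{D} we assume A, B and C, and we put
\[
\delta_k=w_k+(r/w_k)^\gamma,\qquad K=c\,r^{-(d+2)} .
\]
All indices are at most $K$, and ``$k$ large'' means that $k$ exceeds a constant. We raise this constant and lower the $c$ in $K$ finitely many times. This makes $\delta_k$ as small as needed and does not affect earlier estimates. For bounded $k$, Theorem \ref{main} follows from the uniform bounds stated after \eqref{bw}.

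We often write $w=w_k$ and $\delta=\delta_k$. Note that $kw^{d+2}=1$, and that $\sum_{j\le k}w_j^s\lesssim kw_k^s$ for $0\le s<d+2$. By a limiting argument, \eqref{fine} also holds for sets defined by $g(x)\ge u$. For sets $E$ of either type inside $B_l(Cw)$, and polynomials $\pi$ of degree at most $4$ with bounded coefficients, it gives
\begin{equation}\label{quad}
\int_E\pi(t/w)\,d\mu=\omega_l(0)\int_E\pi(t/w)\,dt+O(\delta w^d).
\end{equation}
Let $\mathsf v_d$ be the volume of the unit ball. Direct integration shows
\begin{equation}\label{ball}
\int_{|t|<\varrho}\frac{\varrho^2-|t|^2}2\,dt=\frac{\mathsf v_d\varrho^{d+2}}{d+2},\qquad
\int_{|t|<\varrho}tt^T\,dt=\frac{\mathsf v_d\varrho^{d+2}}{d+2}\,I .
\end{equation}
Define positive constants $R_l,\epsilon_l,V$ by
\[
\frac{\omega_l(0)\mathsf v_dR_l^{d+2}}{d+2}=\lambda_l,\qquad
\epsilon_l=\frac d{d+2}\cdot\frac{R_l^2}2,\qquad
V^2=\sum_l\omega_l(0)\int_{|t|<R_l}\Big(\epsilon_l-\frac{|t|^2}2\Big)^2dt .
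\]
Thus $\epsilon_l$ is the mean of $|t|^2/2$ over the ball of radius $R_l$. Put $u_k=w_k^{2+d/2}$, so that $ku_k=w_k^{-d/2}$.

\begin{lemma}[Dual profile]\label{profile}
For large $k$ there are radii $\varrho_{l,k}=R_lw(1+O(\delta))$ with the following property. Let $\nu_k^\circ$ equal $\frac k2(\varrho_{l,k}^2-|t|^2)_+$ on each $U_l$, and $0$ elsewhere. Then
\[
\|\Delta\nu^\circ_k\|\le Vu_k(1+C\delta),\qquad \|\nu_k-\nu_k^\circ\|\lesssim\delta^{1/4}ku_k,\qquad \sum_{j\le k}|x_j-\xs|^2\lesssim kw^2 .
\]
\end{lemma}
\begin{proof}
Choose $\varrho_{l,k}$ so that $\int_{U_l}\nu_k^\circ\,d\mu=\lambda_l$ exactly. By \eqref{quad}, \eqref{ball} and continuity, such a radius exists and has the stated size. Put $b_{l,k}=\frac12(k\varrho_{l,k}^2-(k-1)\varrho_{l,k-1}^2)$. The masses of $\nu^\circ_{k-1}$ and $\nu^\circ_k$ on $U_l$ agree, so convexity of the positive part gives
\[
\int_{B_l(\varrho_{l,k-1})}\Big(b_{l,k}-\frac{|t|^2}2\Big)d\mu\le0\le\int_{B_l(\varrho_{l,k})}\Big(b_{l,k}-\frac{|t|^2}2\Big)d\mu .
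\]
By \eqref{quad}, $b_{l,k}=\epsilon_lw^2(1+O(\delta))$. In particular $b_{l,k}-|t|^2/2\le-c|t|^2$ outside $B_l(\varrho_{l,k-1})$. Therefore
\[
\nu_k^\circ=\big(\nu^\circ_{k-1}+b_{l,k}-|t|^2/2\big)_+\quad\text{on }U_l ,
\]
and both sides vanish outside that ball. The bound on $\|\Delta\nu_k^\circ\|$ now follows from \eqref{quad}.

Next we complete $\nu^\circ$ to an approximate solution of \eqref{fw}. Let $x_k^\circ=\xs+A^T(AA^T)^{-1}b_k$, where $b_k=(b_{l,k})_l$. Then $x_k^\circ=\xs+O(w^2)$, and on $U_l$
\[
g(x_k^\circ,t)=b_{l,k}-|t|^2/2+(a(t)-a_l)^T(x_k^\circ-\xs).
\]
The last term is $O(w^2|t|)$. Let $\beta_k$ equal this term on each $B_l(\varrho_{l,k-1})$, and $0$ elsewhere. Then $\|\beta_k\|\lesssim w^{3+d/2}$. Outside these balls we have $g(x_k^\circ)<0$; off $\bigcup U_l$ this follows from compactness. Hence $z_k^\circ:=\nu_{k-1}^\circ+g(x_k^\circ)-\beta_k$ satisfies $(z_k^\circ)_+=\nu_k^\circ$. Also $\sup|\Delta z_k^\circ|\lesssim w^2$.

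By symmetry and \eqref{quad}, $\int_{U_l}t\,\nu_k^\circ\,d\mu=O(w\delta)$. Expanding $a$ to first order gives $G^*\nu_k^\circ=A^T\lambda+O(w\delta)$. Thus
\[
\nabla f(x_{k+1}^\circ)+G^*(\nu_k^\circ+\Delta z_{k+1}^\circ)=O(w\delta).
\]
Apply Lemma \ref{energy} to $\zeta=z-z^\circ$, $\eta=\nu-\nu^\circ$ and $e=x-x^\circ$, starting at a large constant index. This gives
\[
\|\nu_k-\nu_k^\circ\|+\Big(\sum|x_j-x_j^\circ|^2\Big)^{1/2}\lesssim1+\Big(\sum w_j^2\delta_j^2\Big)^{1/2}+\sum w_j^{3+d/2}\lesssim\delta^{1/4}w^{-d/2}.
\]
The last step uses $w_j^2\delta_j^2\lesssim w_j^{5/2}+w_j^2\delta_k^2$ and $w_j^{3+d/2}\le w_j^{9/4+d/2}$, where all exponents on the right are below $d+2$. Since $|x_j^\circ-\xs|\lesssim w_j$ and $w^{-d}=kw^2$, the remaining claims follow.
\end{proof}

\begin{lemma}[Speed]\label{speed}
For every $\tau>0$ and all large $k$, we have $S_k\le(1+\tau)Vu_k$. Moreover $|x_k-\xs|\lesssim w_k$.
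\end{lemma}
\begin{proof}
Let $\tau$ be small, $N=k+\lceil\tau k\rceil$ and $q_k=S_k/(Vu_k)$. Once $\delta$ is small in terms of $\tau$, Lemma \ref{profile} gives $\|\nu_N-\nu_k\|\le(1+\tau)(N-k)Vu_k$. For large $k$ we also have $u_k/u_{N+1}\le1+2\tau$. Lemma \ref{straight} then yields
\[
q_{N+1}\le(1+2\tau)\Big(\sqrt{(1+\tau)q_k}+\tau q_k\Big)\le(1+2\tau)^2\,\frac{1+q_k}2 .
\]
The right side is a contraction in $q_k$ with fixed point $1+O(\tau)$. Start at a large constant index, where $q_k$ is bounded, and iterate $k\mapsto N+1$. After a bounded number of steps, $q_k\le1+O(\tau)$ along this subsequence. Monotonicity of $S_k$ extends the bound to the indices in between. Rescaling $\tau$ proves the first claim. The second follows from \eqref{ptw} and Lemma \ref{profile}, because $\sqrt k\,u_k=w_k$.
\end{proof}

\begin{lemma}[Constraint values]\label{values}
For every $\tau\in(0,1)$ and all large $k$, we have $g(x_k)\le-c$ outside $\bigcup U_l$, and on $U_l$
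\[
(1-\tau)\epsilon_lw_k^2-(1+\tau)\frac{|t|^2}2\le g(x_k,t)\le(1+\tau)\epsilon_lw_k^2-(1-\tau)\frac{|t|^2}2 .
\]
\end{lemma}
\begin{proof}
The first claim follows from compactness and $|x_k-\xs|\lesssim w$. On $U_l$, Taylor expansion gives
\begin{equation}\label{taylor}
g(x_k,t)=\pi_{0,l}\,w^2+w\,\pi_{1,l}^Tt-|t|^2/2+O(w|t|^2),
\end{equation}
where $\pi_{0,l}=a_l^T(x_k-\xs)/w^2$ and $\pi_{1,l}=a_l'^T(x_k-\xs)/w=O(1)$.

On $B_l((1-\delta^{1/6})R_lw)$ we have $\nu_k^\circ\gtrsim\delta^{1/6}w^{-d}$. By Lemma \ref{profile} and Chebyshev's inequality, the part of this ball where $\nu_k=0$ has measure $O(\delta^{1/6}w^d)$. By \eqref{quad}, so does the rest of $B_l(R_lw)$. Wherever $\nu_k>0$ we have $\Delta\nu_k=g(x_k)$. Thus $\Delta\nu_k=g(x_k)$ on $B_l(R_lw)$, outside a set of measure $O(\delta^{1/6}w^d)$.

Since $\|\Delta\nu_k\|\lesssim u_k$, this first shows that $\pi_{0,l}=O(1)$. Then \eqref{quad} and \eqref{taylor} give
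\begin{align*}
\frac{S_k^2}{u_k^2}+C\delta^{1/6}&\ge\sum_l\omega_l(0)\int_{|t|<R_l}\Big(\pi_{0,l}+\pi_{1,l}^Tt-\frac{|t|^2}2\Big)^2dt\\
&=V^2+\sum_l\omega_l(0)\int_{|t|<R_l}\Big((\pi_{0,l}-\epsilon_l)^2+(\pi_{1,l}^Tt)^2\Big)dt .
\end{align*}
The equality holds because constants, linear functions and $\epsilon_l-|t|^2/2$ are mutually orthogonal on the ball. By Lemma \ref{speed}, $|\pi_{0,l}-\epsilon_l|+|\pi_{1,l}|$ is as small as we wish for large $k$. Substituting in \eqref{taylor} proves the lemma.
\end{proof}

\section{The active sets}\label{C}
Let $E_k=\{\chi_k=1\}$ and $E_{l,k}=E_k\cap U_l$. Let $\bar t=\bar t_{l,k}$ be the $\mu$-centroid of $E_{l,k}$. Put $\bar x_k=\frac1k\sum_{j=1}^kx_j$, so that $\bar x_k=\xs+O(w_k)$.

\begin{lemma}\label{active}
There is a constant $k_1$ such that $E_{k+1}\subset E_k$ for $k\ge k_1$. Moreover, for large $k$:
\begin{itemize}
\item[(i)] $E_k\subset\bigcup_lB_l(Cw)$ and $\mu(E_{l,k})\asymp w^d$;
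\item[(ii)] $\int_{U_l}\nu_k\,d\mu=\lambda_l+O(w)$ and $k\int_{E_{l,k}}(t-\bar t)(t-\bar t)^Td\mu=\lambda_lI+O(\delta)$;
\item[(iii)] $\mu(E_j\setminus E_k)\lesssim w^d\big((k-j)/k+w^2+(r/w)^\gamma\big)$ for $k/3\le j\le k$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Monotonicity.} Fix $\tau$ with $(1-\tau)\frac{d+2}d>\frac{(1+\tau)^2}{1-\tau}$, and let Lemma \ref{values} hold for $k\ge k_0$. Suppose $g(x_k,t)\ge0$. Then $t$ lies in some $U_l$, and $|t|^2/2\le\frac{1+\tau}{1-\tau}\epsilon_lw_j^2$ for every $j\le k$. Since $z_i\ge g(x_i)$ and $z_i\ge z_{i-1}+g(x_i)$, for $k_0\le j\le k$ we get
\[
z_j(t)\ge\sum_{i=k_0}^jg(x_i,t)\ge\epsilon_l\Big((1-\tau)\sum_{i=k_0}^jw_i^2-\frac{(1+\tau)^2}{1-\tau}\,jw_j^2\Big).
\]
As $j\to\infty$, $\sum_{i=k_0}^jw_i^2\sim\frac{d+2}djw_j^2$. So the right side is positive for all $j\ge k_1$, where $k_1$ is a constant. By contraposition, if $z_j(t)\le0$ for some $j\ge k_1$, then $g(x_k,t)<0$ for all $k\ge j$. Hence $z_k(t)<0$ for all $k>j$, which proves monotonicity.

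It also follows that, for $k\ge k_1$, the function $z_k$ has the same sign and the same positive part as
\[
\tilde z_k:=z_{k_1}+\sum_{i=k_1+1}^kg(x_i)=k\,g(\bar x_k)+\varphi .
\]
Here $\varphi=z_{k_1}-\sum_{i=1}^{k_1}g(x_i)$ is bounded, and Lipschitz on each $U_l$, uniformly in $\mu$.

\emph{(i).} Sum the bounds of Lemma \ref{values}. For large $k$, $\tilde z_k$ is negative outside $\bigcup U_l$, and $cw^2-C|t|^2\le\tilde z_k/k\le Cw^2-c|t|^2$ on $U_l$. Now use \eqref{quad}.

\emph{(ii).} On $B_l(Cw)$ put $\tilde g=g(\bar x_k)+\varphi(0)/k$. This function is concave, and $\tilde g(0)\asymp w^2$. On this ball,
\begin{equation}\label{parab}
\tilde z_k/k=\tilde g+O(w^{d+3}),\qquad \tilde g(t)=\tfrac12\big(\varrho^2-|t-\hat t|^2\big)+O(w^3),
\end{equation}
where $\hat t=a_l'^T(\bar x_k-\xs)=O(w)$ and $\varrho^2=2\tilde g(0)+|\hat t|^2\asymp w^2$. So $E_{l,k}$ lies between two superlevel sets of $g(\bar x_k)$, each of which differs from the ball $\{|t-\hat t|<\varrho\}$ by volume $O(w^{d+1})$. Applying \eqref{quad} to these two sets gives
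\[
\int_{E_{l,k}}\pi(t/w)\,d\mu=\omega_l(0)\int_{|t-\hat t|<\varrho}\pi(t/w)\,dt+O(\delta w^d).
\]
In particular $\bar t=\hat t+O(\delta w)$. Put $\hat\lambda_l=k\,\omega_l(0)\mathsf v_d\varrho^{d+2}/(d+2)$, which is bounded. By \eqref{ball} and \eqref{parab},
\[
\int_{U_l}\nu_k\,d\mu=\hat\lambda_l+O(\delta),\qquad k\int_{E_{l,k}}(t-\bar t)(t-\bar t)^Td\mu=\hat\lambda_lI+O(\delta).
\]
By (i), $G^*\nu_k=\sum_la_l\int_{U_l}\nu_k\,d\mu+O(w)$. By \eqref{fw}, \eqref{diss} and Lemma \ref{speed}, also $G^*\nu_k=A^T\lambda+O(w)$. Linear independence gives $\int_{U_l}\nu_k\,d\mu=\lambda_l+O(w)$. Hence $\hat\lambda_l=\lambda_l+O(\delta)$, which proves (ii).

\emph{(iii).} On $E_j\setminus E_k$ we have $\tilde z_j\ge0\ge\tilde z_k$, and Lemma \ref{values} gives $|\tilde z_k-\tilde z_j|\lesssim(k-j)w^2$ there. By \eqref{parab}, the part of this set in $U_l$ lies in
\[
B_l(Cw)\cap\{|\tilde g|\le\tau'w^2\},\qquad\tau'=C\big((k-j)/k+w^2\big).
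\]
By concavity, the radial derivative of $\tilde g$ is at most $-cw$ wherever $\tilde g\le\tilde g(0)/2$. So this shell has volume $O(\tau'w^d)$ if $\tau'$ is small, and the same bound is trivial otherwise. The shell is a difference of two sets to which \eqref{fine} applies. This proves (iii).
\end{proof}

\section{Error of the truncated Alt-Diff}\label{D}
The derivative recursion has three time scales: $1$, $w^{-d}$ and $k$. The next lemma handles the first two by a composite Lyapunov function, as in singular perturbation theory \cite{kko}. Put
\[
\Gamma=AP^{-1}A^T,\qquad \Pi=P^{-1}-P^{-1}A^T\Gamma^{-1}AP^{-1}=ZZ^T .
\]

\begin{lemma}\label{fast}
Let $w_k>0$ be any nonincreasing sequence. Let $\delta_k\ge w_k$ satisfy $\delta_{k+1}\ge(1-w_k)\delta_k$, and let $D_k\ge0$. Let $M_k$ be diagonal matrices with diagonal entries $\asymp w_k^d$. Suppose that, for $k\ge k_*$, the vector $\xi_k$ is within $O(1)$ of the range of $A^T$, and
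\begin{align}
(P+\Sigma)e_{k+1}&=\Sigma e_k-\xi_k+O\big(\delta_k+D_k+w_k(|e_k|+|e_{k+1}|+|\xi_k|)\big),\label{f1}\\
\xi_{k+1}-\xi_k&=A^TM_kAe_{k+1}+O\big(D_k+w_k^{d+1}(1+|e_{k+1}|)\big).\label{f2}
\end{align}
If $w_{k_*}$ is small enough in terms of the implied constants, then $\Phi_k=e_k+P^{-1}\xi_k$ and $\Psi_k=AP^{-1}\xi_k$ satisfy
\[
|\Phi_k|+|\Psi_k|\lesssim\delta_k+(|e_{k_*}|+|\xi_{k_*}|)\exp\big(-cw_k^d(k-k_*)\big)+\sum_{j=k_*}^{k-1}\exp\big(-cw_k^d(k-j)\big)(w_j^d\delta_j+D_j).
\]
\end{lemma}
\begin{proof}
The range condition gives $|\xi_k|\lesssim1+|\Psi_k|$, so $|e_k|\lesssim1+|\Phi_k|+|\Psi_k|$. Put $\varepsilon_k=\delta_k+D_k+w_k(|\Phi_k|+|\Psi_k|)$ and $Q=(P+\Sigma)^{-1}\Sigma$. After the term $w_k|e_{k+1}|$ is absorbed, \eqref{f1} reads
\[
e_{k+1}=-P^{-1}\xi_k+Q\Phi_k+O(\varepsilon_k).
\]
Then \eqref{f2} gives $\xi_{k+1}-\xi_k=-A^TM_k\Psi_k+O(w_k^d(|\Phi_k|+\varepsilon_k)+D_k)$. This is $O(\varepsilon_k)$ because $d\ge1$. Hence
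\[
\Phi_{k+1}=Q\Phi_k+O(\varepsilon_k),\qquad \Psi_{k+1}=(I-\Gamma M_k)\Psi_k+O\big(w_k^d(|\Phi_k|+\varepsilon_k)+D_k\big).
\]
The matrix $Q$ is self-adjoint for the inner product of $P+\Sigma$, with spectrum in $[0,1-c]$. The matrix $I-\Gamma M_k$ is self-adjoint for that of $\Gamma^{-1}$, with spectrum in $[0,1-cw_k^d]$. Let $\phi_k$ and $\psi_k$ be the corresponding norms of $\Phi_k$ and $\Psi_k$. Then
\[
\phi_{k+1}\le(1-c)\phi_k+C\varepsilon_k,\qquad \psi_{k+1}\le(1-cw_k^d)\psi_k+Cw_k^d(\phi_k+\varepsilon_k)+CD_k .
\]
For small $w_k$, the quantity $N_k=\psi_k+(2C/c)w_k^d\phi_k$ therefore satisfies
\[
N_{k+1}\le(1-cw_k^d/4)N_k+C'(w_k^d\delta_k+D_k).
\]
So $\psi_k\lesssim b_k$, where $b_{k_*}=\phi_{k_*}+\psi_{k_*}$ and $b_{k+1}=(1-cw_k^d/4)b_k+w_k^d\delta_k+D_k$. It follows that
\[
\phi_{k+1}\le(1-c/2)\phi_k+C'(\delta_k+b_k+D_k),\qquad \delta_{k+1}+b_{k+1}\ge(1-c/4)(\delta_k+b_k)+D_k .
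\]
By induction, $\phi_k\lesssim\delta_k+b_k$. To finish, unroll $b_k$ using $w_j\ge w_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The bound on $|x_k-\xs|$ is in Lemma \ref{speed}. Put
\[
e_k=\dot x_k-v^\star,\qquad \bar e_k=\frac1k\sum_{j=1}^ke_j,\qquad y_k=\Big(\int_{U_l}\dot\nu_k\,d\mu\Big)_{l\le p},\qquad \hat g_k=Gv^\star+g_\theta(x_k).
\]
By the second line of \eqref{kkt} and Lemma \ref{active}(i), $\hat g_k=O(w)$ on $E_k$.

\emph{Step 1: an a priori bound.} Let $\zeta_k=\dot z_k-(1-\chi_k)\hat g_k$. Then
\[
\dot\nu_k=\chi_k\zeta_k,\qquad\zeta_{k+1}=\dot\nu_k+Ge_{k+1}+\chi_{k+1}\hat g_{k+1}.
\]
By \eqref{bw}, Lemma \ref{energy} applies with $F_k=\nabla^2f(x_{k+1})e_{k+1}$ and $\|\beta_k\|\lesssim w^{1+d/2}=k^{-1/2}$. Here $\alpha_k=O(1)$, because $\int\nu_k\,d\mu$ is bounded. We obtain
\begin{equation}\label{apriori}
\|\dot\nu_k\|\lesssim\sqrt k,\qquad|\bar e_k|\lesssim1 .
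\end{equation}

\emph{Step 2: the curvature term.} On $E_k$ all masks from $k_1$ to $k$ equal $1$. Since $g_\theta$ is affine in $x$, summing \eqref{bw} gives
\[
\dot\nu_k=k\big(G(v^\star+\bar e_k)+g_\theta(\bar x_k)\big)+O(1)\quad\text{on }E_k .
\]
Expanding around $\bar t$, we find that on $E_{l,k}$
\begin{equation}\label{affine}
\dot\nu_k(t)=\text{const}+k\,(t-\bar t)^T\big(a_l'^T(v^\star+\bar e_k)+\nabla_tg_\theta(\xs,t_l)\big)+O(kw^2).
\end{equation}
By \eqref{apriori}, the mean of $\dot\nu_k$ over $E_{l,k}$ is $O(\sqrt k\,w^{-d/2})=O(kw)$. Hence
\begin{equation}\label{sup}
\sup|\dot\nu_k|\lesssim kw=w^{-d-1}.
\end{equation}
Multiply $\dot\nu_k$ by $a(t)=a(\bar t)+a_l'(t-\bar t)+O(w^2)$ and integrate over $E_{l,k}$. The first term gives $a(\bar t)y_{k,l}$, and the last gives $O(w)$ by \eqref{sup}. In the middle term the constant in \eqref{affine} drops out, and Lemma \ref{active}(ii) applies. Summing over $l$,
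\begin{equation}\label{curv}
G^*\dot\nu_k=A^Ty_k+W(v^\star+\bar e_k)+\sum_l\lambda_la_l'\nabla_tg_\theta(\xs,t_l)+O(\delta+w|y_k|).
\end{equation}

\emph{Step 3: the fast variables.} Put
\[
\xi_k=A^T(y_k-y^\star)+W\bar e_k,\qquad D_k=w_k^{-d-1}\mu(E_{k-1}\setminus E_{k+1}).
\]
By \eqref{apriori}, $\xi_k$ is within $O(1)$ of the range of $A^T$, and $|y_k|\lesssim1+|\xi_k|$. From \eqref{bw},
\begin{equation}\label{incr}
\Delta\dot\nu_k=\chi_k(Ge_k+\hat g_k)-(\chi_{k-1}-\chi_k)\dot\nu_{k-1}.
\end{equation}
With \eqref{sup} this gives $\int|\Delta\dot\nu_k|\,d\mu\lesssim w^d(|e_k|+w)+D_k$. Therefore
\[
G^*\Delta\dot z_{k+1}=\Sigma(e_{k+1}-e_k)+O\big(w(1+|e_k|)+D_k\big).
\]
By Lemmas \ref{speed} and \ref{active}, the integral in \eqref{bw} equals $\sum_l\lambda_la_\theta(t_l)+O(w)$. Insert these two estimates and \eqref{curv} in the last equation of \eqref{bw}, and subtract the first line of \eqref{kkt}. The result is \eqref{f1}.

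Next integrate \eqref{incr}, at index $k+1$, over each $U_l$. Together with $|\bar e_{k+1}-\bar e_k|\lesssim(1+|e_{k+1}|)/k$, this gives \eqref{f2} with $M_k=\operatorname{diag}(\mu(E_{l,k+1}))$.

Apply Lemma \ref{fast} with a large constant $k_*$. Since $kw^d=w^{-2}$, the initial term and the terms $w_j^d\delta_j$ with $j<k/2$ contribute $O(w)$. The terms $w_j^d\delta_j$ with $j\ge k/2$ contribute $O(\delta)$. Thus
\begin{equation}\label{phipsi}
|\Phi_k|+|\Psi_k|\lesssim\delta_k+I_k,\qquad I_k:=\sum_{j=k_*}^{k-1}\exp\big(-cw_k^d(k-j)\big)D_j .
\end{equation}

\emph{Step 4: constraints that leave the active set.} We claim that
\begin{equation}\label{Ik}
\sum_{j=k_*}^kI_j\lesssim kw,\qquad I_k\lesssim w+(r/w)^\gamma/w .
\end{equation}
The sets $E_j$ decrease and have measure $O(w_j^d)$. So the sum of $D_j$ over a block $[J,2J]$ is $O(1/w_J)$, and summing dyadic blocks gives $\sum_{j\le k}D_j\lesssim1/w$. Hence $\sum_{j\le k}I_j\lesssim w^{-d}\sum_{j\le k}D_j\lesssim w^{-d-1}=kw$.

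In $I_k$, the terms with $j<k/2$ contribute $O(w^{-d-1}\exp(-c/(2w^2)))=O(w)$. Group the other terms by $i=\lfloor w^d(k-j)\rfloor$. By Lemma \ref{active}(iii), group $i$ contributes at most a constant times
\[
\exp(-ci)\,w^{-1}\big((i+1)w^2+(r/w)^\gamma\big).
\]
Summing over $i\ge0$ proves \eqref{Ik}.

\emph{Step 5: the slow variable.} Since $\Pi A^T=0$, we have $P^{-1}\xi_k=\Pi W\bar e_k+P^{-1}A^T\Gamma^{-1}\Psi_k$. So \eqref{phipsi} gives
\begin{equation}\label{slow}
e_k=-\Pi W\bar e_k+O(\delta_k+I_k).
\end{equation}
For $X_k=k\bar e_k$ this reads $(I+\Pi W/k)X_k=X_{k-1}+O(\delta_k+I_k)$. A product of two positive semidefinite matrices is diagonalizable with nonnegative eigenvalues \cite[Section 7.6]{hj}. Hence the matrices $(I+\Pi W/k)^{-1}$ are all nonexpansive in one fixed norm. By \eqref{Ik},
\[
|X_k|\lesssim1+\sum_{j=k_*}^k(\delta_j+I_j)\lesssim k\delta_k .
\]
Thus $|\bar e_k|\lesssim\delta_k$, and \eqref{slow} gives $|e_k|\lesssim\delta_k+I_k$. The two bounds in \eqref{Ik} now yield \eqref{mean} and \eqref{last}.
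\end{proof}

\section{Grids and samples}\label{E}
\begin{proof}[Proof of Corollary \ref{rates}]
Let $\omega_l$ be the density of $\mu_\infty$ on $U_l$.

\emph{Grids.} The set $E$ in \eqref{fine} is convex and lies in a ball of radius $w\ge r$. Cells that meet both $E$ and its complement lie within $O(r)$ of $\partial E$, so their total mass is $O(rw^{d-1})$. On each cell inside $E$, the function $\pi(t/w)$ varies by $O(r/w)$. This proves \eqref{fine} with $\gamma=1$.

\emph{Samples.} Consider all sets $F=E\cap\{\pm\pi(t/w)>u'\}$ with $0<u'<1$. Each is an intersection of three positivity sets of functions from a fixed finite-dimensional space. So they form a class of finite VC dimension. For such a class, the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl} give the following. With probability at least $1-1/m$, every set in the class satisfies
\[
|\mu(F)-\mu_\infty(F)|\lesssim\sqrt{\mu_\infty(F)/\tilde m}+1/\tilde m .
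\]
Here $\mu_\infty(F)\lesssim w^d$ and $1/\tilde m=r^d\le w^d$, so the right side is $O(w^d(r/w)^{d/2})$. Integrating over $u'$ proves \eqref{fine} with $\gamma=d/2$.

The table follows by substituting these values of $r$ and $\gamma$ in Theorem \ref{main}.
\end{proof}

\section{Exact differentiation and Alt-Diff without truncation}\label{F}
\begin{proof}[Proof of Proposition \ref{gap}]
Treating a set of constraints as equalities gives $\hat J=Y(Y^T\nabla^2f(\hat x)Y)^{-1}Y^T$, where the columns of $Y$ are an orthonormal basis of their null space. If that space is trivial, $\hat J=0$.

The true Jacobian, when it exists, also has this form. Indeed, $\hat x(\theta)$ is a continuous selection among the finitely many equality-constrained solution maps. So in each direction its derivative agrees with that of one of the maps passing through $\hat x(\theta_0)$. Finitely many proper subspaces cannot cover $\R^n$, so one map works for all directions.

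Replacing $\nabla^2f(\hat x)$ by $P$ changes $\hat J$ by $O(|\hat x-\xs|)$ and makes $P^{1/2}\hat JP^{1/2}$ an orthogonal projection. By \eqref{tilt}, the symmetric matrix $P^{1/2}\pd{\xs}P^{1/2}$ has the eigenvalue $1/(1+\kappa)$. Its distance to $\{0,1\}$ is $\min(1,\kappa)/(1+\kappa)$, and Weyl's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We take $\rho=1$, rescaling $\theta$ together with $f_0$. Put $r=m^{-1/d}$. Let $\nu^\star$ equal $m\lambda_l$ at $t_l$ and $0$ elsewhere. Then $\xs$ and $z^\star=\nu^\star+g(\xs)$ form a stationary solution of \eqref{fw}, with $\|z^\star\|^2\lesssim m$. Lemma \ref{energy} gives
\[
\|\nu_k\|^2+\sum_{j\le k}|x_j-\xs|^2\lesssim m .
\]
Let $q_k=kS_k/\sqrt m$. For $k$ above a constant, Lemma \ref{straight} with $N=2k-1$ gives
\[
q_{2k}\le C\sqrt{q_k}+Cq_k/\sqrt k\le C'+q_k/2 .
\]
Since $S_k$ is nonincreasing, $S_k\lesssim\sqrt m/k$ for all $k$. By \eqref{ptw}, $|x_k-\xs|\lesssim\sqrt{m/k}$.

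Now let $k\ge\Lambda m/r^2$ for a large constant $\Lambda$. Then $|x_k-\xs|\lesssim r/\sqrt\Lambda$, and at every node
\begin{equation}\label{node}
|\Delta\nu_k|\le\sqrt m\,S_k\lesssim r^2/\Lambda .
\end{equation}
In particular $g(x_k,t_l)\le\Delta\nu_k(t_l)\le Cr^2/\Lambda$. Every other node $t\in U_l$ therefore satisfies
\[
g(x_k,t)\le Cr^2/\Lambda+Cr|t|/\sqrt\Lambda-|t|^2/2\le-c_1^2r^2/4 ,
\]
and nodes outside $\bigcup U_l$ satisfy $g(x_k,t)\le-c$. If $z_k(t)\ge0$ at any of these nodes, then $\Delta\nu_k(t)=g(x_k,t)$, which contradicts \eqref{node}. So only the contacts can be active. By \eqref{fw}, $G^*\nu_k=A^T\lambda+O(r)$, so all contacts are active when $m$ is large.

Let $\dot\theta$ be the direction of differentiation, and define $y^\circ$ by $P\Pi\dot\theta+A^Ty^\circ=\dot\theta$. Put
\[
e_k=\dot x_k-\Pi\dot\theta,\qquad \xi_k=G^*\dot\nu_k-A^Ty^\circ,\qquad k_*=\lceil\Lambda m/r^2\rceil+1 .
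\]
For $k\ge k_*$, the vector $\xi_k$ lies in the range of $A^T$. Since $A\Pi=0$, we also have $G^*\Delta\dot\nu_k=A^TAe_k/m$. Hence \eqref{bw} gives \eqref{f1} and \eqref{f2} with $w_k=\delta_k=r$, $D_k=0$ and $M_k=I/m$. Lemma \ref{energy}, applied to \eqref{bw} with $\alpha=\dot\theta$ and $\beta=0$, gives $\|\dot\nu_k\|^2+\sum_{j\le k}|\dot x_j|^2\lesssim k$. So $|e_{k_*}|+|\xi_{k_*}|\lesssim\sqrt{k_*}$. For $k\ge2k_*$, Lemma \ref{fast} now yields
\[
|\Phi_k|+|\Psi_k|\lesssim r+\sqrt{k_*}\exp(-c/r^2)\lesssim r .
\]
Because $\xi_k$ lies in the range of $A^T$, we have $|\xi_k|\lesssim|\Psi_k|$. Therefore $|e_k|\lesssim r$. Since $\Pi=ZZ^T$, this proves the theorem.
\end{proof}

\end{document}
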